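# QUADRATIC NETWORKS WITHOUT FAN-OUT SIMULATE BOOLEAN CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks of two-input quadratic units are studied under the restriction that the diagram is a tree, so that no computed value is used twice. We show that any Boolean circuit with $S$ three-input majority gates is reproduced, to any accuracy, by an affine function followed by $3S+3$ quadratics in one variable. If a bounded function of $d$ real variables is approximated by such a circuit with $T$-digit inputs and output, then it is uniformly approximated by a tree of $O(d^2TS)$ units, or of $O(dS^2)$ units with coefficients from a fixed finite set. With unrestricted real coefficients, trees attain the best rate available to any quadratic network on Hölder balls, up to logarithmic factors. Complexity regularization over trees has risk $(\log n)^{O(1)}/n$ for a bounded response whose regression function is computable in polynomial time. With a suitable code for the constants, it also attains the minimax exponent for compositions of smooth functions. Trees of multilinear or rectified linear units admit no such simulation. The constructions assume exact arithmetic and use numbers of doubly exponential size.

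## I. INTRODUCTION

Barron [1] defines the diagram of a network to be a tree. Among the classes he shows to be dense are the polynomial networks whose units have degree two and two inputs, the traditional units of the GMDH algorithms [2]. He then bounds the risk of a network estimator by an index of resolvability, which charges for every parameter. Whether a unit may feed several others is irrelevant to density, since a shared subnetwork can be copied. It could matter greatly to the index, since copying can double the size at each layer. We ask how much is lost by insisting on a tree.

Earlier work suggests a large loss. The classical conversion of a Boolean circuit of size $S$ into a formula gives size $2^{O(S/\log S)}$ [3], and a polynomial bound is believed to be impossible. For multilinear arithmetic a superpolynomial gap is proved in [4], and a corresponding gap for sum-product networks is given in [5]. Quadratic networks are known to simulate circuits [6], and to approximate smooth functions with nearly twice the classical exponent [7], but those constructions reuse computed values. So does the simulation in [8] by a single neuron that reads its earlier outputs.

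We find that the loss is small. A single register, changed only by quadratic maps, carries out a Boolean computation at a cost of three squarings per gate. The idea of storing many digits in one real number is taken from [9], [10]. Arithmetic formulas have also been simulated with a few registers, exactly in [11] and in the limit of a small parameter in [12]. The difficulty here is that the usual way to remove a leading digit uses the register twice, once to find the digit and once to subtract it. We instead fold the possible values of the digit onto one point. Folding distorts the remaining digits, and we space them so that the distortion falls below every digit that will ever be needed.

Section II treats Boolean inputs, and Section III gives the main result on uniform approximation. Approximation rates and other types of units are considered in Section IV, and statistical risk in Section V.

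## II. CHAINS OF QUADRATIC UNITS

A *circuit* with inputs $b\in\{-1,1\}^m$ and $S$ gates consists of the sums

$$v_t=\sum_{i=1}^m a_{t,i}b_i+\sum_{\tau=0}^{t-1}w_{t,\tau}s_\tau,\qquad t=1,\ldots,S+1, \tag{1}$$

where $s_0=1$ and $s_t=\operatorname{sgn}v_t$ for $1\le t\le S$. Its output is the real number $v_{S+1}$. We require that $v_t\in\{\pm1,\pm3\}$ for all $t\le S$ and all $b$, and that the absolute values of the weights in each sum total at most $3S$.

The circuit is *ordinary* if each $v_t$ with $t\le S$ is a sum of three terms of the form $\pm b_i$ or $\pm s_\tau$. Each gate is then a majority vote. Any two-input Boolean gate can be made from at most three of these, so ordinary circuits have the usual Boolean size up to a constant factor. The more general weights are used only for table lookup in Section IV.

**Chain Theorem:** *For every circuit with $S$ gates and every $0<\varepsilon\le1$, there are an affine function $\ell$ and quadratic polynomials $q_1,\ldots,q_{3S+3}$ in one variable, with real coefficients, such that*

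$$|q_{3S+3}\circ\cdots\circ q_1(\ell(b))-v_{S+1}(b)|\le\varepsilon\qquad\text{for all } b\in\{-1,1\}^m .$$

**Proof:** Append a gate whose sum is always $1$, and let $S$ now count this gate too. Thus $s_S=1$, and $3S$ quadratics are available.

The polynomial

$$Q(z)=\frac{256-((z^2-7)^2-20)^2}{768}=-\frac{(z^2-1)(z^2-5)(z^2-9)(z^2-13)}{768}$$

is a composition of three quadratics. It is even, it vanishes at $1$ and $3$, and $Q'(1)=Q'(3)=1$. Hence there is an absolute constant $K\ge1$ such that

$$|Q(v+\delta)-\delta\operatorname{sgn}v|\le K\delta^2,\qquad v\in\{\pm1,\pm3\},\quad|\delta|\le1. \tag{2}$$

Set $W=3S$. Let $j_0$ be the least nonnegative integer for which

$$L=2^{2^{j_0}}\ge 10KW^2S/\varepsilon, \tag{3}$$

and put $L_t=L^{2^{S-t}}$ for $0\le t\le S$. Then $L_{t-1}=L_t^2$ and $L_S=L$.

For $u>t$, let $v_u^{(t)}$ be the sum $v_u$ with the terms having $\tau>t$ omitted. In particular $v_{t+1}^{(t)}=v_{t+1}$. Define

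$$Z_t=\sum_{u=t+1}^{S+1}\frac{L_{u-1}}{L_t}\,v_u^{(t)},\qquad c_t=\sum_{u=t+1}^{S+1}\frac{L_{u-1}}{L_t}\,w_{u,t}. \tag{4}$$

The number $Z_t$ records, at separate scales, what each remaining gate has received so far. Note that $Z_0$ is affine in $b$, that $Z_S=v_{S+1}$, and that $c_t$ does not depend on $b$. For $t\ge1$ put $Z_t'=Z_t-s_tc_t$, which is the first sum in (4) with $v_u^{(t-1)}$ in place of $v_u^{(t)}$. Then

$$Z_{t-1}=v_t+Z_t'/L_t. \tag{5}$$

The ratios $L_{u-1}/L_t$ in (4) total at most $2$, so $|Z_t'|\le 2W$ and $|c_t|\le2W$.

The chain is

$$z_0=\ell(b)=Z_0,\qquad z_t=L_tQ(z_{t-1})+c_t,\quad t=1,\ldots,S. \tag{6}$$

Each step is a composition of three quadratics. Write $z_t=s_tZ_t+e_t$, and let $E_t=1+9KW^2t$, so that $E_t\le\varepsilon L$ by (3). We show by induction that

$$|e_t|\le E_t/L_t. \tag{7}$$

This holds for $t=0$. Assume it for $t-1$. By (5),

$$z_{t-1}=s_{t-1}v_t+\delta,\qquad \delta=s_{t-1}Z_t'/L_t+e_{t-1}.$$

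Since $|e_{t-1}|\le E_{t-1}/L_t^2\le1/L_t$, we have $|\delta|\le3W/L_t\le1$. The sign of $s_{t-1}v_t$ is $s_{t-1}s_t$, so (2) gives

$$|L_tQ(z_{t-1})-s_tZ_t'|\le L_t|e_{t-1}|+KL_t\delta^2\le\frac{E_{t-1}+9KW^2}{L_t}.$$

Since $s_tZ_t'+c_t=s_tZ_t$, this proves (7). At $t=S$ we obtain $|z_S-v_{S+1}|\le\varepsilon$. ∎

**Remarks:** The fold leaves the whole register multiplied by the gate value $s_t$. Adding the constant $c_t$ therefore delivers $s_t$ to all of its successors at once, and this takes the place of fan-out.

We need two further properties of (6), with $S$ and $L$ as in the proof, when it is run on a real vector $\tilde b$.

(a) If every coordinate of $\tilde b$ is within $1/(2WL_0)$ of that of a Boolean vector $b$, then $|z_S-v_{S+1}(b)|\le\varepsilon$. Indeed, the coefficients of $\ell$ have absolute values totaling at most $2W$, so (7) still holds at $t=0$.

(b) For every $\tilde b\in[-1,1]^m$ we have $|z_S|\le L^{20^S}$. Indeed, $|z_0|\le L_0$. If $|z_{t-1}|\le M$ with $M\ge L_0$, then $|Q(z_{t-1})|\le M^8$, and so $|z_t|\le M^{10}$.

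## III. TREE APPROXIMATION

A *quadratic network* is a finite sequence of units, the last of which is the output. Each unit is a polynomial of degree at most two in two arguments, which are input variables or earlier units. The *size* is the number of units. The network is a *tree* if every unit but the last is used as an argument exactly once. Input variables may be repeated.

For a set $A$ of real numbers, an *$A$-tree* is a tree in which each unit is a constant from $A$, a sum, a product, or a square. We use

$$A_0=\{-1,\tfrac12,\tfrac13\},\qquad A_1=A_0\cup\{2^{2^j},\,2^{-2^j}:j\ge0\}.$$

A dyadic number with $N$ binary digits, counted on both sides of the point, has an $A_0$-tree of size $O(N)$ by Horner's rule. Each of $2^{\pm2^j}$ has one of size $j+O(1)$ by repeated squaring.

**Definition:** Let $f:[0,1]^d\to[-1,1]$, let $T$ be a positive integer, and let $2^{-T}\le\varepsilon\le1$. Consider a circuit whose $d(T+1)$ inputs are the binary digits, coded as $\pm1$, of integers $\xi_1,\ldots,\xi_d\in\{0,\ldots,2^T\}$. It *computes $f$ with $T$ digits and error $\varepsilon$* if its output is within $\varepsilon$ of $f(x)$ whenever $\max_\mu|2^Tx_\mu-\xi_\mu|\le1$. For an ordinary circuit we also require the output to have the signed binary form $\sum_{l=1}^T2^{-l}s_{t_l}$. We always take $S\ge d(T+1)$, adding idle gates if necessary.

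**Tree Approximation Theorem:** *Suppose a circuit with $S$ gates computes $f$ with $T$ digits and error $\varepsilon$. Then there is a tree $g$ with $|g-f|\le2\varepsilon$ everywhere on $[0,1]^d$. It may be chosen in each of the following ways, with absolute implied constants.*

*(1) It has real coefficients and size $O(d^2TS)$.*

*(2) If the circuit is ordinary, it is an $A_1$-tree of size $O(d^2TS)$, in which the constants $2^{\pm2^j}$ have $j=O(S)$.*

*(3) If the circuit is ordinary, it is an $A_0$-tree of size $O(dS^2)$.*

For the proof we must supply the chain with very accurate digits of $x$. We must also suppress its output near the points where a digit changes, since the output may be enormous there. One device serves both purposes. Polynomial iterations are used for related purposes in [7], [10].

### Comparators

**Lemma:** *Let $N,J$ be positive integers, let $|c|\le1$, and let $\theta(x)=\alpha x+\beta$ with $|\alpha|,|\beta|\le2^N$. There is an $A_0$-tree of size $O(N+J)$ that maps $[0,1]$ into $[0,1]$, is at least $1-2^{-2^J}$ where $\cos\theta(x)\ge c+2^{-N}$, and is at most $2^{-2^J}$ where $\cos\theta(x)\le c-2^{-N}$.*

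**Proof:** Put $\gamma=2^{-N}$ and $M=3N+4$. Round $\alpha$ and $\beta$ to dyadic numbers with $O(N)$ digits, obtaining $\tilde\theta$ with $|\tilde\theta-\theta|\le\gamma/8$ and $|\tilde\theta|\le2^{N+2}$ on $[0,1]$. Let

$$u_0=1-\tilde\theta^2/(2\cdot4^M),\qquad u_{i+1}=2u_i^2-1.$$

The number $u_0$ lies in $[-1,1]$ and is within $\tilde\theta^4/(24\cdot16^M)$ of $\cos(\tilde\theta/2^M)$. The iteration preserves $[-1,1]$, has Lipschitz constant $4$ there, and doubles the argument of a cosine. Hence $|u_M-\cos\tilde\theta|\le\gamma/8$, and $|u_M-\cos\theta|\le\gamma/4$.

Let $\phi=(\sqrt5-1)/2$. Choose a dyadic $c'$ with $O(N)$ digits within $\gamma/32$ of $\phi-c/8$, and set $p_0=u_M/8+c'$. Then $p_0\in[0,1]$. In the two cases of the Lemma we have, respectively, $p_0\ge\phi+\gamma/16$ and $p_0\le\phi-\gamma/16$.

Now iterate $h(p)=1-(1-p^2)^2$, which preserves $[0,1]$. The identity

$$h(p)-\phi=(p-\phi)\bigl(1+p(1-p)(p+1+\phi)\bigr)$$

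shows that the iterates move away from $\phi$ without changing sides. The distance grows by a factor of at least $7/6$ while $p\in[1/8,7/8]$. Thus after $O(N)$ steps the iterate is within $1/8$ of the correct endpoint. We have $h(p)\le2p^2$ and $1-h(p)\le4(1-p)^2$, so $J$ further steps bring it within $2^{-2^J}$. Each step uses the preceding value once. ∎

### Proof of the Theorem

Construct the chain (6) with accuracy $\varepsilon/2$, and let $S$ include the appended gate. Since $1/\varepsilon\le2^S$, (3) gives $j_0=O(\log S)$. Set

$$J=j_0+6S,\qquad\eta=2^{-2^J}=L^{-64^S},\qquad\rho=\frac1{4(d+1)}.$$

We use shifted grids, as in Kolmogorov's superposition theorem [13]. For $i=0,\ldots,d$ let

$$y_{i\mu}=2^Tx_\mu+\frac{i}{d+1},\qquad\xi_{i\mu}=\lfloor y_{i\mu}\rfloor .$$

Then $0\le\xi_{i\mu}\le2^T$ and $|2^Tx_\mu-\xi_{i\mu}|\le1$. Write $\|y\|$ for the distance from $y$ to the nearest integer. Call the shift $i$ *regular at $x$* if $\|y_{i\mu}\|\ge\rho$ for all $\mu$.

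Suppose $\|y\|\ge\rho$ and $0\le a\le T$. Then $|\sin(\pi y/2^a)|\ge2\rho\,2^{-T}$, and this sine is positive exactly when the digit of weight $2^a$ in $\lfloor y\rfloor$ is zero. The Lemma, with $N=O(S)$, therefore provides a tree of size $O(S)$ for each digit of each $\xi_{i\mu}$. After an affine change, its value always lies in $[-1,1]$, and it is within $2\eta$ of the coded digit when $i$ is regular.

Feed these trees to a copy of the chain, and call the result $F_i$. Each digit occurs once in $\ell$, so $F_i$ is a tree. Since $2\eta\le1/(2WL_0)$, properties (a) and (b) give

$$|F_i-f|\le\tfrac32\varepsilon\ \text{ where $i$ is regular},\qquad|F_i|\le L^{20^S}\ \text{ on all of }[0,1]^d. \tag{8}$$

Next, $-\cos2\pi y$ is an increasing function of $\|y\|$, and

$$\cos2\pi\rho-\cos4\pi\rho=2\sin3\pi\rho\,\sin\pi\rho\ge24\rho^2.$$

The Lemma thus provides trees $\psi_{i\mu}$ of size $O(S)$, with values in $[0,1]$, such that $\psi_{i\mu}\le\eta$ when $\|y_{i\mu}\|\le\rho$ and $\psi_{i\mu}\ge1-\eta$ when $\|y_{i\mu}\|\ge2\rho$. Let $\psi_i=\prod_\mu\psi_{i\mu}$. Then $\psi_i\le\eta$ unless $i$ is regular. For each $\mu$, at most one of the $d+1$ shifts has $\|y_{i\mu}\|<2\rho$. Hence at every $x$ some shift has $\psi_i\ge1-d\eta$.

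Define $g=G_0$ by

$$G_{d+1}=0,\qquad G_i=\psi_iF_i+(1-\psi_i)G_{i+1}, \tag{9}$$

using two separate copies of each $\psi_i$. At each point, $g$ is a convex combination of $F_0,\ldots,F_d$ and $0$. The weight of $F_i$ is at most $\psi_i$, and the weight of $0$ is $\prod_i(1-\psi_i)\le d\eta$. By (8) and (3),

$$|g-f|\le\tfrac32\varepsilon+(d+1)\,\eta\,(L^{20^S}+1)+d\eta\le\tfrac32\varepsilon+5d/L\le2\varepsilon.$$

It remains to count units. There are $O(d^2T)$ comparators, each an $A_0$-tree of size $O(S)$. With real coefficients each of the $d+1$ chains has size $O(S)$. This proves (1).

For an ordinary circuit, the coefficients of $\ell$ and the constants $c_1,\ldots,c_S$ contain $O(S)$ terms $wL_{u-1}L_t^{-1}$ in all, since each weight contributes one term. The last two factors belong to $A_1$, with index at most $j_0+S$. The weight $w$ is an integer of absolute value at most $3$, except for the $T$ output weights $2^{-l}$. The constants in $Q$ have $A_0$-trees of bounded size, because $768=3\cdot2^8$. Each chain is therefore an $A_1$-tree of size $O(S+T^2)$, which proves (2).

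Finally, replace each of the $O(dS)$ constants $2^{\pm2^j}$ by an $A_0$-tree of size $O(S)$. Since $dT\le S$, this proves (3). ∎

## IV. APPROXIMATION RATES

### Networks with Shared Units

**Corollary:** *Suppose a quadratic network has size $k$ and depth $D$, and its output on $[0,1]^d$ lies in $[-1,1]$. Suppose also that its coefficients, and the values of all its units on $[0,1]^d$, are bounded in absolute value by an integer $B\ge2$. Then for $0<\varepsilon\le1$ it is uniformly within $\varepsilon$ of a tree of size $O(d^2(k+d)T^3)$, where $T=O(D\log B+\log(1/\varepsilon))$.*

**Proof:** Evaluate the network with coefficients and unit values rounded to $T$ binary places, clipping each value to $[-B,B]$. If the arguments of a unit have error at most $e$, its value has error at most $7B^2(e+2^{-T})$. The output error is thus at most $(14B^2)^D2^{-T}$, and conversion to signed binary form adds at most $2^{-T}$. For a suitable $T$ of the stated order the total is at most $\varepsilon/2$. Schoolbook arithmetic gives an ordinary circuit with $S=O(kT^2+dT)$, to which the Tree Approximation Theorem applies. ∎

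### Smooth Functions

Let $\Lambda^r$ be the unit ball of the Hölder space of order $r>0$ on $[0,1]^d$. For networks with shared units, Yarotsky and Zhevnerchuk [7] obtain error $O(k^{-p})$ with $k$ weights and a quadratic activation, for every $p<2r/d$. Trees reach the limiting exponent up to logarithms.

**Smooth Approximation Theorem:** *Fix $d$ and $r$, and let $\varepsilon$ be sufficiently small. Every $f\in\Lambda^r$ is uniformly within $\varepsilon$ of a tree with real coefficients and size $O(\varepsilon^{-d/(2r)}\log^2(1/\varepsilon))$. For some $f\in\Lambda^r$, every quadratic network within $\varepsilon$ of $f$, tree or not, has size at least $c\,\varepsilon^{-d/(2r)}$, where $c=c(d,r)>0$.*

**Proof:** Choose an integer $p$ so that $2^{-pr}$ is a sufficiently small multiple of $\varepsilon$, and choose $T\ge p$ to be a sufficiently large multiple of $\log(1/\varepsilon)$. The leading $p+1$ digits of each $\xi_\mu$ determine a grid point within $2^{1-p}$ of $x$ in every coordinate. The circuit looks up the Taylor coefficients of order less than $r$ at that point, rounded to $T$ places. It then evaluates the Taylor polynomial at $2^{-T}\xi$ using $O(T^2)$ gates. The error is $O(2^{-pr}+2^{-T})\le\varepsilon/2$.

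There are $O(T)$ binary tables, each with $N=O(\varepsilon^{-d/r})$ entries. An ordinary circuit reads one with $O(N)$ gates, so $f$ has an ordinary circuit with

$$S=O(\varepsilon^{-d/r}\log(1/\varepsilon)),\qquad T=O(\log(1/\varepsilon)). \tag{10}$$

With general weights we use the row and column method familiar from threshold circuits [14]. Arrange a table as a square array $t_{il}\in\{-1,1\}$ of side $R=O(\sqrt N)$. With $O(R)$ ordinary gates, decode the address into signs $\alpha_1,\ldots,\alpha_R$ and $\beta_1,\ldots,\beta_R$ that are positive only at the selected row and column. For each column $l$, introduce a gate with sum

$$\sum_i t_{il}\,\frac{1+\alpha_i}2+\beta_l-1\in\{1,-1,-3\}.$$

Its sign $\sigma_l$ is positive exactly when column $l$ is selected and the selected entry is $1$. One more gate, with sum $\sum_l(1+\sigma_l)-1$, returns the entry. Thus $S=O(T\sqrt N)$ suffices, and part (1) of the Tree Approximation Theorem gives the upper bound.

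The lower bound is the standard argument from [15], [7]. Disjoint bump functions give $M\ge c'\varepsilon^{-d/r}$ points at which members of $\Lambda^r$ take every pattern of values $\pm2\varepsilon$. There are at most $(k+d)^{2k}$ diagrams with $k$ units. For each, the output at a fixed point is a polynomial of degree less than $2^k$ in $6k$ coefficients. By Warren's theorem [16], $M$ polynomials of degree at most $\Delta$ in $P\le M$ variables have at most $(4e\Delta M/P)^P$ patterns of nonzero signs. If $k$ units always suffice, then either $M<6k$ or

$$2^M\le(k+d)^{2k}(4e\,2^kM)^{6k}.$$

In both cases $M=O(k^2)$. ∎

**Remarks:** Apply the Chain Theorem to a single lookup. The table affects $\ell$ only through its constant term, which can be absorbed into $q_1$. Hence compositions of $k$ quadratics in one variable shatter order $k^2$ points of the line. By Warren's theorem, their Vapnik–Chervonenkis dimension is exactly of this order. The quadratic growth found in [10] thus occurs already at width one.

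### Other Units

Suppose an activation $\sigma$ is twice continuously differentiable near a point $z_0$, with $\sigma'(z_0)=0$ and $\sigma''(z_0)\ne0$. The GELU and SiLU activations are examples. Then

$$\frac{2(\sigma(z_0+\delta y)-\sigma(z_0))}{\delta^2\sigma''(z_0)}\to y^2\qquad\text{as }\delta\to0,$$

uniformly on bounded sets, and the left side uses $y$ once. The Chain Theorem therefore holds with each quadratic replaced by one $\sigma$-unit between two affine maps. Part (1) of the Tree Approximation Theorem also holds for trees of linear units and $\sigma$-units, with a constant depending on $d$. To see this, note that products of two nonconstant subtrees occur only in forming $\psi_i$ and (9). They are removed by $4yz=(y+z)^2-(y-z)^2$, with a number of copies depending only on $d$.

For two other common types of unit no such simulation exists. The function $\cos(2^m\pi x)$ on $[0,1]$ is within $1/2$ of a quadratic tree of size $O(m)$, by the first step in the proof of the Lemma. It is also computed with error $1/4$ by an ordinary circuit of size $O(m)$. A *rectifier tree* has leaves that are $x$ or constants, and internal nodes of the form $\alpha y+\beta z$ or $\max(y,0)$.

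**Proposition:** *A tree of multilinear two-input units, or a rectifier tree, that is uniformly within $1/2$ of $\cos(2^m\pi x)$ on $[0,1]$ has size $2^{\Omega(m)}$.*

**Proof:** The approximation changes sign at least $2^m$ times. A multilinear tree of size $k$ has degree at most $k+1$, which settles that case.

For rectifiers we use Brent's splitting argument [17]. Let $P(s)$ be the largest number of affine pieces of a tree with at most $s$ nodes. For $s\ge18$, descend from the root through the larger child until the subtree has at most $2s/3$ nodes. Replacing that subtree by a leaf $y$ leaves at most $3s/4$ nodes.

If a coefficient on the path from $y$ to the root is zero, the output does not depend on $y$, and it has at most $P(3s/4)$ pieces. Otherwise, induction along the path shows that the output is the median of $\kappa y+a(x)$, $b(x)$ and $c(x)$. Here the first function results from deleting the rectifiers on the path, and $b,c$ are the limits of the output as $y\to\pm\infty$. Each limit is either identically infinite or is obtained by replacing one rectifier on the path by $0$.

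The functions $y,a,b,c$ therefore have a common partition into at most $4P(3s/4)$ pieces. On each of these the median has at most four pieces. Thus $P(s)\le16P(3s/4)$, which gives $P(s)=O(s^{10})$. ∎

## V. CONVERGENCE RESULTS

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, with $X\in[0,1]^d$ and $|Y|\le1$. Let $f^*(x)=E[Y\mid X=x]$, and write $\|\cdot\|_2$ for the norm in $L^2(P_X)$. Candidate functions are clipped to $[-1,1]$.

Given a countable collection $\Gamma_n$ and complexities with $\sum_{f\in\Gamma_n}e^{-C_n(f)}\le1$, let $\hat f_n$ minimize

$$\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\frac{C_n(f)}n,$$

where $\lambda\ge16$ is fixed. The Network Convergence Theorem of [1] states that

$$E\|\hat f_n-f^*\|_2^2=O(R_n),\qquad R_n=\min_{f\in\Gamma_n}\Bigl(\|f-f^*\|_2^2+\lambda\frac{C_n(f)}n\Bigr), \tag{11}$$

provided that $R_n\to0$. We consider two collections of trees.

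The *grid estimator* follows the proposal in [1] of equally spaced coefficients with a Gaussian prior. We take the spacing to be $1/(6\lceil\sqrt n\,\rceil)$, so that the grid contains $A_0$ exactly. A tree with $k$ units and coefficient vector $\theta\in\mathbf R^{6k}$ is assigned

$$C_n=3k\log n+\tfrac12|\theta|^2+k\log(2^{33}d^2).$$

There are at most $(4d^2)^k$ tree diagrams of size $k$. For each, the sum of $e^{-|\theta|^2/2}$ over the grid is at most $(32\sqrt n)^{6k}$. Hence $\sum e^{-C_n}\le\sum_{k\ge1}2^{-k}=1$.

The *symbolic estimator* uses all $A_1$-trees, with $C_n$ the length of a binary prefix code that lists the nodes in prefix order. A node takes $O(\log(d+1))$ bits, with $O(\log(j+2))$ more for a constant $2^{\pm2^j}$. Summability follows from Kraft's inequality.

**Tree Convergence Theorem:** *In this setting, suppose that for every $0<\varepsilon\le1/2$ an ordinary circuit with $S(\varepsilon)$ gates computes $f^*$ with $T(\varepsilon)$ digits and error $\varepsilon$. Then the grid estimator satisfies*

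$$E\|\hat f_n-f^*\|_2^2=O\Bigl(\inf_\varepsilon\Bigl\{\varepsilon^2+\frac{d\,S(\varepsilon)^2\log(2nd)}n\Bigr\}\Bigr), \tag{12}$$

*and the symbolic estimator satisfies*

$$E\|\hat f_n-f^*\|_2^2=O\Bigl(\inf_\varepsilon\Bigl\{\varepsilon^2+\frac{d^2\,T(\varepsilon)S(\varepsilon)\log S(\varepsilon)}n\Bigr\}\Bigr). \tag{13}$$

**Proof:** An $A_0$-tree of size $k$ lies on the grid and has $C_n=O(k\log(2nd))$. The $A_1$-tree in part (2) of the Tree Approximation Theorem takes $O(\log S)$ bits per node. Clipping does not increase the distance to $f^*$. Parts (3) and (2) of that theorem therefore bound $R_n$ by the right sides of (12) and (13), respectively. Both tend to zero, and (11) applies. ∎

**Remarks:** Neither estimator uses knowledge of $S$ or $T$. If $f^*$ is computable in polynomial time, or more generally if $S(\varepsilon)$ is polynomial in $\log(1/\varepsilon)$, then both have risk $(\log n)^{O(1)}/n$.

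Compositions of smooth functions of few variables are the motivating case in [1]. Suppose $f^*$ is composed of a fixed number of functions from $[0,1]^t$ to $[0,1]$, with $t\le d$, each of Hölder smoothness $r\ge1$. Substituting one approximating tree into another can multiply their sizes, because the inner tree is copied at every occurrence of its variable. Circuit sizes merely add. The components are Lipschitz, so (10) gives $S=O(\varepsilon^{-t/r}\log(1/\varepsilon))$ and $T=O(\log(1/\varepsilon))$ for the whole composition. For fixed $d$, (13) then gives the symbolic estimator the risk

$$O\Bigl(\bigl(\log^3n/n\bigr)^{2r/(2r+t)}\Bigr).$$

The exponent is the minimax exponent for a single function of $t$ variables [18]. It was obtained for such compositions in [19] using rectifier networks with shared units.

As in [1], the criterion is assumed to be minimized globally. The trees constructed here require exact arithmetic on numbers with exponentially many digits, and we make no claim about their numerical stability. We do not know whether the square in (12) is necessary. Nor do we know whether trees can efficiently approximate those quadratic networks whose own units take doubly exponential values, for which the Corollary gives no useful bound.
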